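# Learning Individually Sparse Classifiers from Subquadratically Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In many multi class problems each class is described by a few features of its own. With $c$ classes and a fixed number $k$ of features per class, about $c$ examples suffice to learn such a classifier. Without a margin assumption, however, the known polynomial time guarantees require about $c^2$ examples once there are as many features as classes. We give a polynomial time algorithm that needs only $c^{2-\Omega(1/k)}$. It works for every input distribution, given noise-free labels, polynomial dimension and polynomially bounded integer weights. We also prove a barrier at $c^{2-O(1/k)}$ for low degree methods, and a nearly quadratic barrier for statistical query methods. When confusions are spread evenly over pairs of classes, our upper bound and the low degree barrier have the same exponent. The same construction shows that the margin bound associated with the $\ell_{1,2}$ norm meets the low degree barrier over a polynomial range of margins.

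## 1 Introduction

A linear multi class model keeps a vector $\omega_s\in\mathbb R^d$ for each of $c$ classes and predicts $\arg\max_s\omega_s^\top x$. Vatashsky and Crammer [2013] argued that such models should often be *individually sparse*: every $\omega_s$ has few non-zero entries, although their supports may together cover most features. They started from the penalty $\sum_s\|\omega_s\|_0^2$ and relaxed it to $\|\omega\|_{1,2}^2=\sum_s\|\omega_s\|_1^2$. We ask how much of the statistical benefit of individual sparsity an efficient algorithm can obtain, by this relaxation or by other means.

Suppose that each class chooses its score function from a dictionary of $N$ candidates. For $k$-sparse vectors with integer weights in $[-W,W]$ we have $N\le(2Wd+1)^k$. For fixed $k$, exhaustive search handles two classes in polynomial time. With $c$ classes it needs only $O(c\ln N)$ examples, but it examines $N^c$ models. The computational difficulty therefore comes from the number of classes.

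There are three standard efficient methods.

- Fitting each pair of classes separately uses $O(c^2\ln N)$ examples.
- Ignoring sparsity and solving a linear program uses $\tilde O(cd)$ examples [Daniely *et al.*, 2012].
- If $\omega$ has margin one and $M=\|\omega\|_{1,2}\sup\|x\|_\infty$, online learning with a strongly convex version of the $\ell_{1,2}$ penalty uses $O(M^2\ln d)$ examples, by the framework of Kakade *et al.* [2012]. Sparsity alone does not bound $M$.

For $d\ge c$, none of these gives a margin-free guarantee below $c^2$. The table shows our results for $N=\Theta(c^A)$, with fixed $A\ge1$, constant accuracy and any small $\eta>0$.

| Setting | Number of examples |
|---|---|
| Unlimited time | $\tilde O(c)$ |
| Polynomial time, previous guarantee | $\tilde O(c^2)$ |
| Polynomial time, every distribution (Theorem 6) | $\tilde O(c^{2-1/(4A+1)})$ |
| Polynomial time, evenly spread confusions (Theorem 8) | $c^{2-1/(2A+1)+\eta}$ |
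| Low degree tests fail, evenly spread confusions (Theorem 10) | $c^{2-1/(2A+1)-\eta}$ |

For $N=c$, our algorithm uses $\tilde O(c^{9/5})$ examples in general, and the last two rows meet at $c^{5/3}$. Now consider all $k$-sparse models with $k\ge2$, constant $W$ and $d=\Theta(c^\alpha)$, $\alpha\ge1$. The low degree barrier and the distribution-free upper bound have exponents

$$2-\frac1{2(k-1)\alpha+1}\qquad\text{and}\qquad 2-\frac1{4k\alpha+1}.\tag{1}$$

Thus sparsity, which is only a multiplicative factor when time is unlimited, appears in the exponent of $c$. The upper bounds are unconditional. The lower bounds are unconditional within their computational models, but they do not cover all polynomial time algorithms.

**Related work:** Abramovich *et al.* [2021] study statistical rates for sparse multinomial regression. Recent efficient multi class learners tolerate noise under assumptions on the inputs [Adhikari and Zeng, 2026; Diakonikolas *et al.*, 2026]. Daniely *et al.* [2013] give a tradeoff between time and data for halfspaces over sparse inputs. The closest problem to ours is online local learning [Christiano, 2014], where $c$ items take one of $N$ labels and payoffs depend on pairs. Awasthi *et al.* [2015] obtain regret $O(\sqrt{cNn})$ in $n$ rounds and show it is nearly optimal under the planted clique conjecture. That corresponds to $cN$ examples, and their hard payoffs are not comparisons of scores.

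We use the hierarchy of Sherali and Adams [1990] and the conditioning method of Barak *et al.* [2011], Raghavendra and Tan [2012] and Manurangsi and Raghavendra [2017]. Our count of common neighbors follows Kővári *et al.* [1954]. The caterpillar trees come from the log-density method [Bhaskara *et al.*, 2010; Chlamtáč *et al.*, 2017], and sampling a small committee follows Schapire *et al.* [1998]. Our use of the relaxation differs in that we never round it to one assignment. We turn small mutual information into a voting margin, and then into a short description of the labels.

The lower bound uses the low degree method [Kunisky *et al.*, 2019] in its samplewise form [Brennan *et al.*, 2021], and excludes dense subgraphs as in Dhawan *et al.* [2023]. Kelner *et al.* [2024] also use hidden sparse dependencies among features as a source of hardness.

**Notation:** We write $[c]=\{1,\dots,c\}$ and assume $c\ge2$. Entropy $H$ and mutual information $I$ are in nats. The notation $\tilde O$ hides logarithmic factors. "With high probability" means with probability tending to one as $c\to\infty$.

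## 2 Individual Selection from Dictionaries

Class $s$ has known score functions $f_{s,1},\dots,f_{s,N}$, which can be evaluated and compared efficiently. An unknown $a^*\in[N]^c$ labels $x$ by $\arg\max_s f_{s,a_s^*}(x)$, with ties going to the smaller class. The learner receives $n$ independent labeled examples $(x_i,y_i)$ and may output any efficiently computable classifier.

For $s\ne t$, let $\mathrm{cmp}_x(s,a;t,a')$ be $+1$ if $(f_{s,a}(x),-s)$ exceeds $(f_{t,a'}(x),-t)$ lexicographically, and $-1$ otherwise. A *training comparison* is a triple $(x_i,y_i,t)$ with $t\ne y_i$. An assignment $a$ satisfies it if $\mathrm{cmp}_{x_i}(y_i,a_{y_i};t,a_t)=1$.

The *level $L$ relaxation* asks for distributions $\mu_T$ on $[N]^T$, one for each $T\subseteq[c]$ with $|T|\le L$, such that:

1. $\mu_{T'}$ is the marginal of $\mu_T$ whenever $T'\subseteq T$;
2. $\mu_{\{s,t\}}$ is supported on assignments that satisfy all training comparisons between $s$ and $t$.

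This is a linear program, and the point masses at $a^*$ are feasible. Fix any feasible solution. Entropies involving at most $L$ classes are well defined, and we abbreviate $I(a_s;a_t\mid a_T)$ to $I(s;t\mid T)$.

**Definition 1** *A **panel** $(T,b,U,h)$ consists of a set $T$ of at most $L-2$ classes, an assignment $b$ with $\mu_T(b)>0$, a set $U\subseteq[c]$ and a positive integer $h$. Let $\mu_s^b$ be the law of $a_s$ given $a_T=b$, and put*
$$g(x,s,t)=\mathbb E_{(a,a')\sim\mu_s^b\otimes\mu_t^b}\ \mathrm{cmp}_x(s,a;t,a').$$
*The panel **resolves** a pair $\{s,t\}\subseteq U$ if $g\ge1/h$ on every training comparison between $s$ and $t$. Its **cost** is $|U|h^2$.*

## 3 Analysis

We first show that a panel resolves weakly dependent pairs, and that its cost bounds its description length. We then resolve all $\binom c2$ pairs at subquadratic total cost. Finally, we improve the exponent when confusions are evenly spread.

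### 3.1 From information to margin

**Lemma 1** *Let $\xi,\zeta$ have finite disjoint supports in a totally ordered set, with $\xi>\zeta$ almost surely. Let $\xi',\zeta'$ be independent with the same marginals. Then*
$$g:=2\Pr(\xi'>\zeta')-1\ \ge\ e^{-1-I(\xi;\zeta)}.$$

**Proof:** Put $F(u)=\Pr(\zeta'<u)$ and $w(u,v)=\Pr(v\le\zeta'<u)$. Almost surely, $F(\xi)=F(\zeta)+w(\xi,\zeta)$. Let $\chi=\sum_v\Pr(\zeta=v)^2$. By symmetry $2\mathbb EF(\zeta)=1-\chi$. Also $\mathbb Ew(\xi,\zeta)\ge\chi$, because $[\zeta,\xi)$ contains $\zeta$. Hence
$$g=2\mathbb EF(\xi)-1=2\mathbb Ew(\xi,\zeta)-\chi\ \ge\ \mathbb Ew(\xi,\zeta)>0.$$

For every $u$ and $\tau\ge0$,
$$\Pr\big(\zeta'<u,\ w(u,\zeta')\le\tau\big)\le\tau.$$
Indeed, if $v_0$ is the smallest support point in this event, the event has probability $w(u,v_0)$. Thus $\phi(u,v)=\mathbf 1[v<u]\,e^{-w(u,v)/g}$ satisfies
$$\mathbb E\phi(\xi',\zeta')\le\int_0^\infty\frac\tau g e^{-\tau/g}\,d\tau=g.$$
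Changing measure to the joint law and applying Jensen's inequality gives
$$\ln g\ge\ln\mathbb E\phi(\xi',\zeta')\ge\mathbb E\ln\phi(\xi,\zeta)-I(\xi;\zeta)\ge-1-I(\xi;\zeta).\qquad\blacksquare$$

Conditioning preserves the support constraints of the relaxation. So for every panel and every training comparison,
$$g(x_i,y_i,t)\ge\exp\big(-1-I(y_i;t\mid a_T=b)\big)>0.\tag{2}$$

**Lemma 2** *Let $|T|\le L-2$, and let $\lambda$ be a distribution on pairs inside $U$ with $\mathbb E_\lambda I(s;t\mid T)\le\theta$. For some $b$, the panel $(T,b,U,\lceil e^{\theta+2}\rceil)$ resolves pairs of total $\lambda$-mass at least $1/(\theta+1)$.*

**Proof:** Choose $b$ with $\mathbb E_\lambda I(s;t\mid a_T=b)\le\theta$. By Markov's inequality, the pairs with information at most $\theta+1$ have mass at least $1/(\theta+1)$. Apply Eq. (2). ∎

To turn a panel into a *committee*, draw $q=\lceil8h^2\ln(2nc)\rceil$ independent assignments $a^1,\dots,a^q$ from $\bigotimes_{s\in U}\mu_s^b$. For distinct $s,t\in U$, the committee declares that $s$ *beats* $t$ at $x$ if
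$$\hat g(x,s,t):=\frac1q\sum_{j=1}^q\mathrm{cmp}_x(s,a^j_s;t,a^j_t)>\frac1{2h}.$$

**Lemma 3** *The committee is described by $O(|U|h^2\ln(nc)\ln(cN))$ bits. With probability at least $1/2$ it is **valid**, meaning that at every $x_i$ no class beats $y_i$, and $y_i$ beats every $t$ for which the panel resolves $\{y_i,t\}$.*

**Proof:** It is enough to record $U$, $h$ and the assignments. By Hoeffding's inequality, a training comparison inside $U$ has $\hat g\le g-1/(2h)$ with probability at most $e^{-q/(8h^2)}\le1/(2nc)$. There are at most $nc$ comparisons, so with probability at least $1/2$ this never happens.

In that case Eq. (2) gives $\hat g(x_i,t,y_i)=-\hat g(x_i,y_i,t)<1/(2h)$. For a resolved pair we also have $\hat g(x_i,y_i,t)>1/(2h)$. ∎

### 3.2 Generalization bound

We use the standard bounds for finite classes. The first is Occam's razor [Blumer *et al.*, 1987], and the second is Hoeffding's inequality with a union bound.

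**Theorem 4** *Let $\mathcal H$ be a fixed finite set of classifiers, and let $z=(\ln|\mathcal H|+\ln(1/\delta))/n$. Each of the following holds with probability at least $1-\delta$. (a) Every member with no training errors has error at most $z$. (b) Every member has error at most its training error plus $\sqrt{z/2}$.*

Fix an integer $r\ge2$, take $L=r+1$, and define
$$S=c^{\,2-\frac2{r+1}}\,N^{\frac4{r(r+1)}}.\tag{3}$$
The *core* of a graph on $[c]$ with $m\ge1$ edges is the vertex set that remains after repeatedly deleting vertices of degree less than $m/c$. Fewer than $m$ edges are deleted, so the core is not empty.

**Lemma 5** *Let $G$ be a simple graph on $[c]$ with $m\ge S$ edges and core $U$. Some panel $(T,b,U,h)$ with $h\le9\sqrt c$ resolves edges of $G$ at a cost per edge of at most*
$$Cr\ln c\,\cdot(S/m)^{(r+1)/2},$$
*where $C$ is an absolute constant.*

**Proof:** Put $p=m/c^2$, $v=|U|$ and $D=\lceil pc\rceil$. Define
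$$R=(m/S)^{(r+1)/2}=c\,p^{(r+1)/2}N^{-2/r}\ge1,\qquad\theta_i=\tfrac12\ln(cp^i/R).$$
Then $\sum_{i=1}^r\theta_i=\ln N$, and each $\theta_i\le\frac12\ln c$.

For each $s\in U$, fix $D$ of its neighbors in $U$. For any sequence $t_1,\dots,t_r$ of these neighbors, with repetitions allowed, the chain rule gives
$$\sum_{i=1}^rI(s;t_i\mid t_1,\dots,t_{i-1})\le H(s)\le\ln N.$$
So for some $i$,
$$I(s;t_i\mid t_1,\dots,t_{i-1})\le\theta_i.\tag{4}$$
One index $i$ works for at least a $1/r$ fraction of all sequences $(s,t_1,\dots,t_r)$. Fix it, and note that $\theta_i\ge0$. At least $vD^i/r$ prefixes $(s,t_1,\dots,t_i)$ satisfy Eq. (4).

There are at most $v^{i-1}$ choices of $(t_1,\dots,t_{i-1})$. One of them therefore occurs with at least
$$\frac{vD^i}{r\,v^{i-1}}\ge\frac{v\,cp^i}{r}$$
ordered pairs $(s,t_i)$. Let $T$ be its set of entries, so $|T|\le L-2$. At least $vcp^i/(2r)$ edges inside $U$ have $I(s;t\mid T)\le\theta_i$.

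Apply Lemma 2 to the uniform distribution on these edges. The resulting panel resolves at least $vcp^i/(2r(\theta_i+1))$ of them. It has $h=\lceil e^{\theta_i+2}\rceil\le9\sqrt c$, and its cost is at most $4e^4vcp^i/R$. Dividing proves the lemma. ∎

The learner, listed as Alg. 1, applies this lemma to the graph of unresolved pairs until fewer than $S$ remain. It resolves each remaining pair separately, draws a valid committee for every panel, and predicts an unbeaten class. This gives our main result.

**Theorem 6** *For every input distribution and every $a^*$, with probability at least $1-\delta$ the output of Alg. 1 has error*
$$O\!\left(\frac{rS\,\ln c\,\ln(nc)\ln(cN)+\ln(1/\delta)}{n}\right).$$
*In particular, let $N=O(c^A)$ for fixed $A\ge1$, and take $r=\lceil4A\rceil$. Then error $\varepsilon$ is reached in expected polynomial time from*
$$n=\tilde O\big(c^{\,2-1/(4A+1)}/\varepsilon\big)$$
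*examples.*

**Proof:** A single pair $\{s,t\}$ is resolved at cost $2$ by any panel $(\{s\},b,\{s,t\},1)$. Indeed, $a_s$ is then constant, so the product of the conditional marginals is the conditional joint law, and $g=1$ on the training comparisons.

Divide the cost of each panel equally among the pairs it newly resolves, and number all pairs in reverse order of resolution. If pair $j$ is resolved through Lemma 5, then $m\ge\max(S,j)$ at that time. Otherwise $j<S$ and its charge is $2$. Since $r\ge2$, the total cost is at most
$$O(r\ln c)\sum_{j\ge1}\min\{1,(S/j)^{3/2}\}=O(rS\ln c).$$
By Lemma 3, the output is described by $O(rS\ln c\,\ln(nc)\ln(cN))$ bits, in a code that does not depend on the examples drawn.

All pairs are resolved and all committees are valid. So at $x_i$ the class $y_i$ is unbeaten and every other class is beaten. There are no training errors, and Theorem 4(a) gives the bound.

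For $N=O(c^A)$, the exponent in Eq. (3) is $2-(2r-4A)/(r(r+1))$. With $r=\lceil4A\rceil$ this is at most $2-1/(4A+1)$, because
$$(2r-4A)(4A+1)-r(r+1)=(r-4A)(4A-r+1)\ge0.$$
The running time is bounded in Sec. 4. ∎

### 3.3 Evenly spread confusions

Lemma 5 allows the difficult pairs to form any graph. We obtain a better exponent when no pair is confused much more often than average.

**Definition 2** *A distribution is **$K$-even** if each input displays a pair of classes that contains its label, and each pair is displayed with probability at most $K/c^2$.*

The scores remain arbitrary. Fix $A\ge1$, $K\ge2$ and $0<\eta<1/(2A+1)$, and set
$$\rho=2A+1,\qquad n=\lceil c^{\,2-1/\rho+\eta}\rceil,\qquad p=Kn/c^2.$$
Then $p\to0$ and $cp^\rho\ge c^{\eta\rho}$. Let $G$ be the simple graph of pairs displayed in the sample. By a union bound over examples, every set $F$ of pairs satisfies
$$\Pr(F\subseteq G)\le p^{|F|}.\tag{5}$$

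For a fixed integer $v$, build a tree from a path of $v$ *spine* vertices by attaching $\lfloor2Ai\rfloor-\lfloor2A(i-1)\rfloor$ leaves to the $i$th one. It has $\ell=\lfloor2Av\rfloor$ leaves and $m=v+\ell-1\ge\rho v-2$ edges.

**Lemma 7** *With high probability, $G$ has maximum degree at most $2pc$, and every placement of the leaves extends to at most $6c^vp^m$ injective embeddings of the tree in $G$.*

**Proof:** The degree bound follows from Chernoff's inequality. The second claim is an extension count in the sense of Spencer [1990], which we prove directly.

An interval of $j$ spine vertices has $j-1$ path edges and at most $2Aj+1$ leaves. Hence any set $Y$ of spine vertices, together with its leaves, spans at most $\rho|Y|$ edges.

Fix the leaves, let $X$ count the extensions, and put $q=\lceil\ln^2c\rceil$. Expand $\mathbb EX^q$ over $q$ successive placements of the spine and use Eq. (5). In a given placement, let $Y$ be the set of spine vertices that land on previously used vertices. At least $m-\rho|Y|$ of its edges are new. Each placement therefore contributes a factor of at most
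$$\sum_Y(qv)^{|Y|}c^{v-|Y|}p^{m-\rho|Y|}=c^vp^m\Big(1+\frac{qv}{cp^\rho}\Big)^v\le2c^vp^m$$
for large $c$. Thus $\Pr(X>6c^vp^m)\le3^{-q}$. A union bound over the at most $c^\ell$ placements of the leaves completes the proof. ∎

**Theorem 8** *Fix $A,K,\eta$ as above and $\varepsilon>0$, and let $N=O(c^A)$. There is an expected polynomial time algorithm that, for every $K$-even distribution, reaches error $\varepsilon$ with high probability from $\lceil c^{\,2-1/(2A+1)+\eta}\rceil$ examples.*

**Proof:** Put $\theta=(v+1)\ln N/m$. Since $m\ge\rho v-2$, we can fix $v$ so large that, for large $c$,
$$c\,e^{2\theta}\le c^{\,2-1/\rho+\eta/2}.\tag{6}$$
Assume the event of Lemma 7, and let $G'\subseteq G$ have at least $\varepsilon n/3$ edges. We show that, at a suitable constant level $L$, one panel with $U=[c]$ and $h=\lceil e^{\theta+2}\rceil$ resolves $\Omega(n/\ln c)$ edges of $G'$. Implied constants depend only on $A,K,\varepsilon,v$.

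*A random tree.* Repeatedly delete vertices of $G'$ of degree less than $\varepsilon n/(6c)$. At least $\varepsilon n/6$ edges survive. The remaining graph has minimum degree $\Omega(pc)$, and by the maximum degree bound it has $\Omega(c)$ vertices.

Embed the tree in it as follows. Place a root uniformly, and place each further vertex at a uniformly chosen unused neighbor of its parent. Every embedding has probability $O(c^{-1}(pc)^{-m})$. By Lemma 7, every $\ell$-tuple of leaf images has probability at most $C_0c^{-\ell}$, for a constant $C_0$.

Let $\lambda$ be the law of the image of a uniformly chosen tree edge. At most $2(2pc)^{m-1}$ embeddings send a given tree edge to a given graph edge. So $\lambda$ gives mass $O(1/n)$ to each edge.

*Making the leaves nearly independent.* For a tuple $\mathbf t\in[c]^\ell$, define
$$\Gamma_T(\mathbf t)=\sum_{i=1}^\ell H(t_i\mid T)-H(\mathbf t\mid T)\ge0.$$
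Let $R=\lceil C_0\ell\rceil$ and $L=R\ell+v$. Let $\varphi(j)$ be the average of $H(t_0\mid t_1,\dots,t_j)$ over independent uniform classes. It is non-increasing and lies in $[0,\ln N]$. Hence some $j\in\{0,\ell,\dots,(R-1)\ell\}$ has $\varphi(j)-\varphi(j+\ell)\le\ln N/R$.

If $T$ consists of $j$ independent uniform classes and $\mathbf t$ is uniform, the chain rule gives
$$\mathbb E\,\Gamma_T(\mathbf t)=\sum_{i=0}^{\ell-1}\big(\varphi(j)-\varphi(j+i)\big)\le\frac{\ell\ln N}R.$$
Fix a $T$ that satisfies this bound. By the bound on the law of the leaves, $\mathbb E\,\Gamma_T(\text{leaves})\le\ln N$.

*Information along the edges.* For any embedded tree, reveal the variables starting from the root, and condition each one only on its parent and on $T$. This gives
$$H(\text{leaves}\mid T)\le H(\text{tree}\mid T)\le\sum_{s\in\text{tree}}H(s\mid T)-\sum_{\text{edges }\{s,t\}}I(s;t\mid T).$$
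The last sum is therefore at most $v\ln N+\Gamma_T(\text{leaves})$. Averaging yields $\mathbb E_\lambda I(s;t\mid T)\le\theta$. Lemma 2 now gives a panel that resolves $\Omega(n/\ln c)$ edges of $G'$.

*The classifier.* Choose such panels greedily. After $O(\ln c)$ rounds, fewer than $\varepsilon n/3$ edges of $G$ are unresolved. Draw valid committees, and predict a displayed class that is not beaten by the other displayed class, if there is one.

The expected number of examples that share their pair with another example is at most $np=o(n)$. So the training error is at most $\varepsilon/3+o(1)$ with high probability. By Eq. (6) and Lemma 3, the description length is $o(n)$. Theorem 4(b) with $\delta=1/c$ completes the proof. ∎

## 4 Learning by Linear Programming

Alg. 1 solves one feasibility problem and then runs a greedy cover.

> **Algorithm 1** Committee learning with individual sparsity
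>
> **Initialize:** Solve the level $r+1$ relaxation. Let $G$ be the complete graph on $[c]$.
>
> **Iterate** while $G$ has at least $S$ edges:
> 1. Compute the core $U$ of $G$.
> 2. Among the panels $(T,b,U,h)$ with $h\le9\sqrt c$, keep one that resolves the most edges of $G$ per unit cost.
> 3. Remove these edges from $G$.
>
> **Finish:** For each remaining edge $\{s,t\}$, keep a panel $(\{s\},b,\{s,t\},1)$. For each kept panel, draw committees until one is valid.
>
> **Predict** the smallest class that no committee declares beaten, or class 1 if there is none.

The linear program has size $(cN)^{O(r)}$ and coefficients in $\{0,\pm1\}$. There are at most $c^2$ rounds, each examining $(cN)^{O(r)}$ panels. Whether a panel resolves a pair is checked in rational arithmetic, since entropies appear only in the analysis. Validity is checked on the sample, and takes at most two draws in expectation. The expected running time is thus $\mathrm{poly}(n)\,(cN)^{O(r)}$. The same bounds apply to the algorithm of Theorem 8, with its constant $L$ in place of $r+1$.

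## 5 Hard Instances

We now construct individually sparse problems in which the two competing scores are almost equal, while each score alone reveals little about the label.

Let $c$ be even, and split the classes into left and right halves. Fix $\kappa=k-1\ge1$ and integers $N_0\ge c$ and $B\ge1$. An input consists of two $\kappa\times N_0$ arrays $x^{\rm left},x^{\rm right}$ and one switch feature $z_s$ per class. A left class with $a_s\in[N_0]^\kappa$ has score
$$z_s+\sum_{i=1}^\kappa x^{\rm left}_{i,a_{s,i}},$$
and right classes use the other array. Each class has $k$ features of weight one. The dimension is $d=2\kappa N_0+c$ and the dictionary size is $N=N_0^\kappa$.

Let $\pi(u)\propto\min(u,2B-u)^2$ on $\{0,\dots,2B\}$, and let $\nu(u)=(\pi(u)+\pi(u-1))/2$. To draw an example, choose uniformly a left class $s$, a right class $t$ and a label $y\in\{s,t\}$. Set $z_s=z_t=2\kappa B$ and all other switches to zero. Then fill the arrays in one of two ways.

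- **Null distribution $Q$.** All entries are independent, with law $\nu$ in the first rows and $\pi$ in the other rows.
- **Planted distribution $P_a$.** Draw $Z,Z'$, each with law $\pi^{\otimes\kappa}$, so that they have the same coordinate sum and are independent given this sum. The entries used by $y$ are set to $Z+(1,0,\dots,0)$. Those used by the other chosen class are set to $Z'$. The remaining entries are drawn as in $Q$.

Under $P_a$, the model $a$ is always correct with margin one, and the distribution is $4$-even. Under $Q$, every classifier has error at least $1/2$. A learner that reaches error $1/4$ on every $P_a$ therefore distinguishes $P_a$ from $Q$, by measuring its error on held-out examples.

Given $(s,t,y)$, the likelihood ratio $\Lambda_a=dP_a/dQ$ depends on $2\kappa$ entries. For a subset $O$ of these entries, define
$$\psi(O)=\mathbb E_Q\big[(\mathbb E_Q[\Lambda_a\mid O])^2\big]-1.$$
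It is non-negative, is monotone in $O$, and vanishes on the empty set.

**Lemma 9** *We always have $\psi(O)\le8\kappa B$. If $O$ omits an entry, then $\psi(O)\le12\kappa$. If $O$ lies in one array, then $\psi(O)\le3/B^2$.*

**Proof:** The normalizing sum of $\pi$ is $(2B^3+B)/3$. So all atoms of $\pi$ and $\nu$ are at most $3/(2B)$.

Let $\sigma$ be the law of $\sum_iZ_i$. On each side, the planted marginal is at most twice the null marginal. Hence $\Lambda_a\le4/\sigma(\sum_iZ_i)$ on the support of $P_a$, and
$$\mathbb E_Q\Lambda_a^2=\mathbb E_{P_a}\Lambda_a\le4\,|\mathrm{supp}\,\sigma|\le8\kappa B.$$

Given all entries but one, at most one value of the last entry makes $\Lambda_a$ non-zero. Averaging out that entry therefore multiplies the second moment by at most $3/(2B)$. This proves the second claim.

On a single side, the planted and null marginals differ only in the first row. For either the winner or the loser, this gives
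$$\psi(O)\le\frac12\sum_{u=1}^{2B}\frac{(\pi(u)-\pi(u-1))^2}{\pi(u)+\pi(u-1)}\le\sum_{u=1}^{2B}\Big(\sqrt{\pi(u)}-\sqrt{\pi(u-1)}\Big)^2\le\frac3{B^2}.\qquad\blacksquare$$

### 5.1 Low degree tests

Let $\mathbb P$ be the law of $n$ examples from $P_a$ for a uniformly random $a$, and let $\mathbb Q=Q^{\otimes n}$. The sequence $G=(s_i,t_i,y_i)_{i\le n}$ has the same law under both. A statistic has *order* $\Delta$ if it is a sum of terms, each depending arbitrarily on $G$ and on the arrays of at most $\Delta$ examples. This includes all polynomials of degree $\Delta$ in the data.

**Theorem 10** *Fix $\kappa\ge1$ and $\alpha\ge1$. Let $A=\kappa\alpha$, and fix $0<\eta<\beta\le2A/(2A+1)$. Take*
$$N_0=\lceil c^\alpha\rceil,\qquad B=\lceil c^{\beta/2}\rceil,\qquad n=\lfloor c^{1+\beta-\eta}\rfloor,\qquad\Delta=\lfloor c^{\eta/3}\rfloor.$$
*With high probability over $G$, uniformly over statistics $f$ of order $\Delta$,*
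$$\big|\mathbb E_{\mathbb P}[f\mid G]-\mathbb E_{\mathbb Q}[f\mid G]\big|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}(f\mid G)}.$$

**Proof:** Given $G$, the likelihood ratio of the sample is
$$\sum_{J\subseteq[n]}\mathbb E_a\prod_{i\in J}(\Lambda_{a,i}-1).$$
The summands are orthogonal under $\mathbb Q$, and those with $|J|>\Delta$ are orthogonal to $f$. By Cauchy–Schwarz, it suffices to show that
$$\Xi=\sum_{1\le|J|\le\Delta}\mathbb E_{a,a'}\prod_{i\in J}\psi(O_i)=o(1).$$
Here $a,a'$ are independent, and $O_i$ is the set of entries of example $i$ planted under both.

*Properties of $G$.* Put $p=n/c^2\le c^{-(1-\beta)-\eta}$. An example's pair lies in a given set of $v$ classes with probability at most $v^2/c^2$. For $j\le\Delta$, the expected number of ordered $j$-tuples of distinct examples that span exactly $v\le2j$ classes is thus at most
$$c^v(4\Delta^2p)^j.\tag{7}$$
The sum of Eq. (7) over $j\le\Delta$ and $v<(1-\beta)j$ is $o(1)$. So with high probability, every $j\le\Delta$ examples span at least $(1-\beta)j$ classes.

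By Chernoff's inequality, with high probability every class $s$ occurs in $\deg(s)\le4c^{\beta-\eta}$ examples. Then $(1+3/B^2)^{\deg(s)}=1+o(1)$ uniformly in $s$.

*Expanding the sum.* Let $Y$ be the set of classes on which $a,a'$ agree in some row, and let $Y^*$ be the set on which they agree in all rows. Independently over classes, membership has probability at most $\kappa/c$ for $Y$ and exactly $1/N$ for $Y^*$. Lemma 9 gives
$$\psi(O_i)\le\frac3{B^2}\big(\mathbf 1[s_i\in Y]+\mathbf 1[t_i\in Y]\big)+12\kappa\,\mathbf 1[s_i,t_i\in Y]+8\kappa B\,\mathbf 1[s_i,t_i\in Y^*].$$
Expand the products, and let $J_1$ and $J_2$ be the sets of examples that contribute the second and third terms. Summing the contributions of the first term costs a factor of at most $\prod_{s\in Y}(1+3/B^2)^{\deg(s)}$.

Write $j_1=|J_1|$, $j_2=|J_2|$ and $j=j_1+j_2$. Let $v_2$ count the classes spanned by $J_2$, and let $v_1$ count the further classes spanned by $J_1$. All other classes together contribute at most $(1+o(1/c))^c=1+o(1)$ in expectation. Hence, when $G$ has the two properties above,
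$$1+\Xi\le(1+o(1))\sum_{J_1,J_2}(12\kappa)^jB^{j_2}\Big(\frac{2\kappa}c\Big)^{v_1}\Big(\frac2N\Big)^{v_2}.\tag{8}$$
The sum is over disjoint $J_1,J_2$ with $j\le\Delta$ and $v_2\ge(1-\beta)j_2$. The empty pair contributes one.

*Bounding the remaining terms.* Take the unconditional expectation of this restricted sum over $G$. By Eq. (7), the terms with given $(j_1,j_2,v_1,v_2)$ contribute at most
$$(C_\kappa\Delta^2)^j\,p^{j_1}(pB)^{j_2}(c/N)^{v_2}\le(C_\kappa\Delta^2)^j\,p^{j_1}\big(pB\,c^{-(A-1)(1-\beta)}\big)^{j_2},$$
where $C_\kappa$ depends only on $\kappa$. The assumption on $\beta$ says that $\beta/2\le A(1-\beta)$. Therefore
$$pB\,c^{-(A-1)(1-\beta)}\le2c^{-\eta+\beta/2-A(1-\beta)}\le2c^{-\eta}.$$
Also $p\le c^{-\eta}$. So the non-empty terms have total expectation at most
$$\sum_{j\ge1}(2j+1)^3\big(2C_\kappa c^{-\eta/3}\big)^j=o(1).$$
Markov's inequality and Eq. (8) complete the proof. ∎

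Taking $\beta=2A/(2A+1)$ gives the exponent $2-1/(2A+1)$. This matches Theorem 8 and gives the lower exponent in Eq. (1). Every real $A\ge1$ is obtained with $\kappa=1$.

Smaller values of $\beta$ address the $\ell_{1,2}$ norm. The planted model has margin one and $M^2=\Theta(cB^2)=\Theta(c^{1+\beta})$. So $\tilde O(M^2)$ examples suffice for mixed norm learning, while low degree tests fail at $M^2c^{-\eta}$. The mixed norm bound thus meets the low degree barrier for every exponent of $M^2$ in $(1,\,2-1/(2A+1)]$. Once the exponent of $M^2$ exceeds $2-1/(4A+1)$, Theorem 6 gives a polynomially better guarantee.

### 5.2 Statistical queries

A statistical query learner [Kearns, 1998] asks for expectations of functions $\phi(x,y)\in[-1,1]$ and receives answers with additive error at most $\tau$. This model covers methods that use the data through averaged losses and gradients. In the model of Feldman *et al.* [2017], a sample of size $n$ corresponds to a tolerance of at least $1/n$.

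**Theorem 11** *Take $\kappa=1$, $B=c^2$ and $N_0=c^9$. Let $j\ge1$ be an integer and let $\tau=(2j^2+4)/c^2$. There are answers of tolerance $\tau$ such that any learner making $q$ queries has error at least $1/2-\tau$ on $P_a$, except with probability $(q+1)(4/c)^j$ over a uniform $a$ and the learner's randomness.*

**Proof:** Fix a query $\phi$ and condition on the displayed pair $(s,t)$. Let $\Lambda_{u,v}$ be the likelihood ratio when $(a_s,a_t)=(u,v)$. For each label, write
$$\Lambda_{u,v}-1=\Lambda^{(1)}_{u,v}+\Lambda^{(2)}_{u,v},$$
where $\Lambda^{(1)}$ is the sum of the two centered one-entry projections. Lemma 9 gives $\|\Lambda^{(1)}_{u,v}\|\le\sqrt6/B$ and $\|\Lambda^{(2)}_{u,v}\|^2\le8B$ in $L_2(Q)$.

Each $\Lambda^{(2)}_{u,v}$ has mean zero in each of its two entries, so these functions are orthogonal for different $(u,v)$. By Bessel's inequality, at most $8B^3$ pairs $(u,v)$ have $|\langle\phi,\Lambda^{(2)}_{u,v}\rangle|>1/B$. For every such pair, mark $(s,u)$ and $(t,v)$.

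Over all displayed pairs this makes at most $4c^8$ marks. The probability that at least $j$ classes $s$ have $(s,a_s)$ marked is therefore at most $(4/c)^j$. Otherwise, at most $j^2/4$ displayed pairs have both ends marked. Each has probability $4/c^2$ and changes the conditional mean of $\phi$ by at most $2$. Hence
$$|\mathbb E_{P_a}\phi-\mathbb E_Q\phi|\le\frac{1+\sqrt6}B+\frac{2j^2}{c^2}\le\tau.$$

Answer each query by $\mathbb E_Q\phi$ whenever this is allowed. Fix the learner's randomness and consider its run on these answers, which does not depend on $a$. Take a union bound over its $q$ queries and the error indicator of its output. That indicator has mean at least $1/2$ under $Q$. ∎

With $j=\lceil\ln c\rceil$, polynomially many queries fail even at tolerance $O(\ln^2c/c^2)$. Theorem 6 learns the same problem from $\tilde O(c^{2-1/37})$ examples. Alg. 1 therefore improves on every efficient statistical query method by a polynomial factor on this problem.

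## 6 Conclusions and Future Work

Individually sparse classifiers can be learned in polynomial time from subquadratically many examples, with no assumption on the margin or the input distribution. Both our upper bound and the low degree barrier have the form $c^{2-\Theta(1/k)}$. For evenly spread confusions, their exponents agree at $2-1/(2A+1)$.

Several questions remain. For arbitrary distributions, we have not closed the gap between $1/(4A+1)$ and $1/(2A+1)$. Low degree predictions have known exceptions [Buhai *et al.*, 2025], so a reduction from a standard hardness assumption would strengthen Theorem 10. Our algorithms need noise-free labels and finite dictionaries, which excludes weights of unbounded precision. Finally, their running time is a polynomial of high degree, and it would be useful to obtain the same savings from a smaller relaxation.

## References

[Abramovich *et al.*, 2021] F. Abramovich, V. Grinshtein, and T. Levy. Multiclass classification by sparse multinomial logistic regression. *IEEE Transactions on Information Theory*, 2021.

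[Adhikari and Zeng, 2026] R. Adhikari and S. Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662, 2026.

[Awasthi *et al.*, 2015] P. Awasthi, M. Charikar, K. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *COLT*, 2015.

[Barak *et al.*, 2011] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

[Bhaskara *et al.*, 2010] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*, 2010.

[Blumer *et al.*, 1987] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.

[Brennan *et al.*, 2021] M. Brennan, G. Bresler, S. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low degree tests are almost equivalent. In *COLT*, 2021.

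[Buhai *et al.*, 2025] R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. Kothari. The quasi-polynomial low-degree conjecture is false. In *FOCS*, 2025.

[Chlamtáč *et al.*, 2017] E. Chlamtáč, P. Manurangsi, D. Moshkovitz, and A. Vijayaraghavan. Approximation algorithms for label cover and the log-density threshold. In *SODA*, 2017.

[Christiano, 2014] P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

[Daniely *et al.*, 2012] A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. In *NIPS*, 2012.

[Daniely *et al.*, 2013] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[Dhawan *et al.*, 2023] A. Dhawan, C. Mao, and A. Wein. Detection of dense subhypergraphs by low-degree polynomials. Preprint, 2023.

[Diakonikolas *et al.*, 2026] I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

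[Feldman *et al.*, 2017] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

[Kakade *et al.*, 2012] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *Journal of Machine Learning Research*, 2012.

[Kearns, 1998] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[Kelner *et al.*, 2024] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In *COLT*, 2024.

[Kővári *et al.*, 1954] T. Kővári, V. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 1954.

[Kunisky *et al.*, 2019] D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. Preprint, 2019.

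[Manurangsi and Raghavendra, 2017] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[Raghavendra and Tan, 2012] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[Schapire *et al.*, 1998] R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

[Sherali and Adams, 1990] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 1990.

[Spencer, 1990] J. Spencer. Counting extensions. *Journal of Combinatorial Theory, Series A*, 1990.

[Vatashsky and Crammer, 2013] B. Z. Vatashsky and K. Crammer. Multi class learning with individual sparsity. In *IJCAI*, 2013.
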